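\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Oracle}{\ensuremath{\mathsf{Oracle}}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Bandit Learning with Positive Externalities: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When satisfied users attract others with the same tastes, every reward that a platform collects changes its future audience. Shah, Blanchet and Johari modeled this as a bandit problem and bounded the regret of their Balanced Exploration (BE) algorithm. We give a short proof of their theorem. An exact identity charges the regret to individual rewards, the charges are bounded path by path, and one Hoeffding bound does the rest. For superlinear externalities the result is stronger than the original, and it refutes the lower bound stated for that case. We give short proofs of the correct lower bounds and of matching upper bounds for BE with arm elimination. The latter require a different constant in the confidence radius, since the original constant can fail.
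\end{abstract}

\section{Introduction}

A platform that experiments with its recommendations pays for the experiment twice. It shows some users an inferior item, and the users who happen to like that item attract others who like it too. Shah, Blanchet and Johari \cite{SBJ} captured this {\em positive externality} in a multiarmed bandit model. An arm can pay only if the current user prefers it, and the chance of this is proportional to the arm's popularity raised to a power $\alpha>0$.

The main result of \cite{SBJ}, Theorem 3 there, bounds the regret of Balanced Exploration (BE) over a horizon $T$. This algorithm pulls the arm with the fewest rewards until every arm has $w_T\ln T$ of them, where $w_T\to\infty$, and then commits to one arm. Two companion theorems address optimality: a lower bound, and an upper bound for a variant with arm elimination (BE-AE).

Our proof counts rewards instead of time steps. If a pull succeeds with probability $q$, we charge nothing when it fails and the {\em price} $\mu^*/q-1$ when it succeeds, where $\mu^*$ is the best mean. The expected charge is $\mu^*-q$, which is exactly the shortfall of that pull. A price depends only on the arm and the current reward counts, and the algorithm controls those counts. The total price can therefore be bounded without knowing when any reward arrived.

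We obtain the following results; see Table \ref{tbl}.

{\bf Balanced exploration.} Theorem \ref{thm:BE} is the main theorem of \cite{SBJ}, for the same algorithm and the full range of parameters. For $\alpha>1$ it improves the bound from $O(w_T^\alpha\ln^\alpha T)$ to $O(w_T\ln T)$. The whole proof consists of identity \eqref{eq:price} and Appendices \ref{app:bal}--\ref{app:BE}.

{\bf Lower bound.} Theorem \ref{thm:LB} gives the lower bounds of \cite[Theorem 1]{SBJ} for $\alpha\le1$. For $\alpha>1$ the bound of order $\ln^\alpha T$ stated there is false, because BE beats it. We prove the correct bound, which is of order $\ln T$.

{\bf Arm elimination.} Theorem \ref{thm:AE} shows that BE-AE meets these lower bounds when the constant in its confidence radius is at least an explicit number $C$. The constant used in \cite[Theorem 4]{SBJ} can be smaller than $C$, and Proposition \ref{prop:fail} shows that with that constant the theorem is false when there are many arms.

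\begin{table}[ht]
\centering
\def\arraystretch{1.5}
\begin{tabular}{c||c|c|c}
 & $0<\alpha<1$ & $\alpha=1$ & $\alpha>1$\\ \hline\hline
Lower bound & $\Omega(T^{1-\alpha}\ln^\alpha T)$ & $\Omega(\ln^2T)$ & $\Omega(\ln T)$\\ \hline
BE & $O(w_T^\alpha T^{1-\alpha}\ln^\alpha T)$ & $O(w_T\ln^2T)$ & $O(w_T\ln T)$\\ \hline
BE-AE($p$), $p\ge C$ & $O(T^{1-\alpha}\ln^\alpha T)$ & $O(\ln^2T)$ & $O(\ln T)$
\end{tabular}
\caption{Regret bounds proved here. In \cite{SBJ}, each rate in the last column is raised to the power $\alpha$.}
\label{tbl}
\end{table}

\section{Related work}

The model, both algorithms and the weighted estimator used below are due to \cite{SBJ}. The analysis of BE there conditions on the selected arm, bounds the expected length of exploration, and restarts an analysis of the oracle at the random time when exploration ends. It then bounds the probability of a wrong selection through concentration of geometric waiting times. The analysis of BE-AE adds four lemmas and Freedman's inequality. Here one identity replaces the first three steps, and one Hoeffding bound serves both algorithms.

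Later papers on self-reinforcing preferences study different models. Zhou, Liu, Dong and Deng \cite{ZLDD} obtain logarithmic regret under superlinear reinforcement when users choose the arms and the platform pays incentives. Nadkarni, Manjunath and Moharir \cite{NMM} let the platform observe user types and aim to shape the population. We know of no other proof of the theorems of \cite{SBJ}, and of no earlier correction to them.

Our tools are classical. The pricing identity is inverse-probability weighting \cite{HT}. Its closest relative is the use of Wald's lemma for the oracle in \cite[Proposition 1]{SBJ}, where $1/q$ appears as a mean waiting time. The proof of Theorem \ref{thm:AE} is the usual argument for successive elimination \cite{EMM}. The lower bound keeps the plan of \cite{SBJ}: a change of measure in the manner of Lai and Robbins \cite{LR} forces logarithmically many inferior rewards by a time $T^\gamma$. We carry this out with relative entropy, as in \cite{KCG,GMS}. The step \eqref{eq:jensen} is the Donsker--Varadhan inequality, which is also used for bandit lower bounds in \cite{HBAV}.

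\section{Preliminaries}

This section recalls the model of \cite{SBJ} and states the tools used for both algorithms. All proofs are in the Appendix.

\subsection{Model}

{\bf Arms and rewards.} The arms are $A=\{1,\dots,m\}$, with $m\ge2$ and means $\mu_a\in(0,1]$. At time $t$ the platform pulls an arm $I_t$, chosen from the past and possibly at random. It does not know the set $J_t$ of arms that the current user prefers. The reward $X_t$ is an independent Bernoulli($\mu_{I_t}$) variable if $I_t\in J_t$, and is zero otherwise. We write $T_a(t)$ for the number of pulls of $a$ through time $t$, and $S_a(t)$ for the number of rewards they earned.

{\bf Best arm.} There is a unique best arm $a^*$. Put $\mu^*=\mu_{a^*}$ and $\Delta=\min_{b\ne a^*}(\mu^*-\mu_b)$.

{\bf Arrivals.} Arm $a$ has popularity $N_a(t)=S_a(t)+\theta_a$, where $\theta_a>0$. Given the past and $I_t$, each arm $a$ lies in $J_t$ independently with probability
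\[
\lambda_a(t)=\frac{N_a(t-1)^\alpha}{\sum_{b\in A}N_b(t-1)^\alpha}.
\]
So, given the past and $I_t$, the reward $X_t$ is Bernoulli with mean $q_t=\mu_{I_t}\lambda_{I_t}(t)\in(0,\mu^*]$.

{\bf Asymptotics.} Policies may depend on the horizon $T\ge2$. The parameters $m,\alpha,\theta,\mu$ stay fixed as $T\to\infty$. Implied constants may depend on them, but never on the sample path.

\subsection{The oracle and regret}

Let $\Gamma_T=\sum_{t\le T}X_t$, and call $L_T=\mu^*T-\E[\Gamma_T]$ the {\em shortfall} of a policy. Since $X_t$ has conditional mean $q_t$,
\begin{equation}\label{eq:price}
L_T=\E\sum_{t=1}^T(\mu^*-q_t)=\E\sum_{t=1}^TX_t\Big(\frac{\mu^*}{q_t}-1\Big).
\end{equation}
All terms are nonnegative. We call $\mu^*/q_t-1$ the price of a reward earned at time $t$.

The \Oracle{} always pulls $a^*$. Let $\Gamma_T^*$ and $L_T^*$ be its reward and shortfall. The regret of a policy is $R_T=\Gamma^*_T-\Gamma_T$, so
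\[
\E[R_T]=L_T-L_T^*\le L_T .
\]

The three regimes come from one sum. For $n\ge1$, comparison with an integral gives
\begin{equation}\label{eq:Phi}
\Phi(n):=\sum_{k=1}^T\min\Big\{1,\Big(\frac nk\Big)^\alpha\Big\}\le
\begin{cases}
n^\alpha T^{1-\alpha}/(1-\alpha), & 0<\alpha<1,\\
n(1+\ln T), & \alpha=1,\\
\alpha n/(\alpha-1), & \alpha>1.
\end{cases}
\end{equation}
Let $g(T)$ denote $T^{1-\alpha}\ln^\alpha T$, $\ln^2T$ and $\ln T$ in these three cases respectively. Then $\Phi(1)=o(g(T))$, and $\Phi(n)=O(g(T))$ whenever $n=O(\ln T)$.

\subsection{Balanced policies}

\begin{definition}
A policy is {\em balanced} if it maintains nonempty sets of active arms $A(1)\supseteq A(2)\supseteq\cdots$ and always pulls an arm $I_t\in\arg\min_{a\in A(t)}S_a(t-1)$.
\end{definition}

Under such a policy an active arm never becomes unpopular. Set
\[
C=m\Big(\frac{1+\theta_{\max}}{\theta_{\min}}\Big)^\alpha .
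\]

\begin{lemma}\label{lem:bal}
Under a balanced policy, every $a\in A(t)$ satisfies $S_b(t-1)\le S_a(t-1)+1$ for all $b\in A$, and $1/\lambda_a(t)\le C$.
\end{lemma}

Summing prices reduces the regret to the number of rewards on inferior arms.

\begin{proposition}\label{prop:price}
Uniformly over balanced policies and integers $n\ge1$,
\[
L_T=O\Big(\Phi(n)+T\,\P\big(\max_{b\ne a^*}S_b(T)>n\big)\Big).
\]
\end{proposition}

The \Oracle{} is balanced, with $A(t)=\{a^*\}$. Hence $L^*_T=O(\Phi(1))$.

Weighting rewards also estimates the means. Define
\[
W_a(t)=\sum_{s\le t:\,I_s=a}\frac{X_s}{\lambda_a(s)},\qquad \hat\mu_a(t)=\frac{W_a(t)}{T_a(t)} .
\]

\begin{proposition}\label{prop:conc}
Let $G$ be the event that $|\hat\mu_a(t)-\mu_a|\le C\sqrt{\ln T/T_a(t)}$ for all $a\in A$ and all $t\le T$ with $T_a(t)\ge1$. Under a balanced policy, $\P(G)\ge1-2m/T$.
\end{proposition}

By the two propositions, a balanced policy has regret $O(\Phi(n))$ provided that, on $G$, no inferior arm earns more than $n$ rewards. This deterministic statement is all that we need to check for each algorithm.

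\section{Lower bounds}

A policy that would exploit arm $b$ if it were best must collect of order $\ln T$ rewards from $b$ early on, even when $b$ is inferior. These rewards keep attracting users to $b$ afterwards. The following theorem quantifies the cost for arbitrary policies, including those that know $T,m,\alpha$ and $\theta$.

\begin{theorem}\label{thm:LB}
Let $\mu$ be an instance with $\mu^*<1$. Form $\mu'$ by raising the mean of one arm $b\neq a^*$ to a value $\mu_b'\in(\mu^*,1)$. If a policy has expected regret $O(T^{1-\eta})$ on $\mu'$ for some $\eta>0$, then $\E[R_T]=\Omega(g(T))$ on $\mu$. In particular, no policy has $\E[R_T]=o(g(T))$ on all instances.
\end{theorem}

For $\alpha\le1$, the last sentence is parts 1 and 2 of \cite[Theorem 1]{SBJ}.

\section{Optimal algorithms}

We treat BE first and then its adaptive variant.

\subsection{Balanced exploration}

\begin{definition}[BE \cite{SBJ}]
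Fix a sequence $w_T\to\infty$ and let $n=\lceil w_T\ln T\rceil$.
\begin{enumerate}
\item {\em Exploration.} Pull an arm with the fewest rewards until every arm has $n$ rewards or the horizon is reached. Let $\tau$ be the last time of this phase.
\item {\em Exploitation.} Select $\hat a\in\arg\min_aT_a(\tau)$ and pull it at all remaining times.
\end{enumerate}
Ties are broken at random.
\end{definition}

\begin{theorem}\label{thm:BE}
For every sequence $w_T\to\infty$, BE satisfies the following.
\begin{enumerate}
\item For $0<\alpha<1$, $\E[R_T]=O(w_T^\alpha T^{1-\alpha}\ln^\alpha T)$.
\item For $\alpha=1$, $\E[R_T]=O(w_T\ln^2T)$.
\item For $\alpha>1$, $\E[R_T]=O(w_T\ln T)$, and hence $\E[R_T]=O(w_T^\alpha\ln^\alpha T)$.
\end{enumerate}
\end{theorem}

Take $\alpha>1$ and $w_T=\ln\ln T$. Then BE has regret $O(\ln T\ln\ln T)=o(\ln^\alpha T)$ on every instance, which disproves part 3 of \cite[Theorem 1]{SBJ}. The argument given there in effect treats the tail $\sum_{t>T^\gamma}t^{-\alpha}$ as a positive constant, although it tends to zero. A bound linear in $n$ is mentioned in passing inside the proof of \cite[Proposition 4]{SBJ}, but the estimate displayed there and the proposition itself give $n^\alpha$.

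\subsection{Balanced exploration with arm elimination}

Elimination removes the factor $w_T$, but uses knowledge of $\alpha$ and $\theta$. As in the simulations of \cite{SBJ}, we regard the constant in the confidence radius as a parameter $p$.

\begin{definition}[BE-AE($p$) \cite{SBJ}]
Let
\[
u_a(t)=\hat\mu_a(t)+p\sqrt{\ln T/T_a(t)},\qquad l_a(t)=\hat\mu_a(t)-p\sqrt{\ln T/T_a(t)},
\]
with $u_a(t)=\infty$ and $l_a(t)=-\infty$ if $T_a(t)=0$. Start from $A(1)=A$. At time $t$, pull the lowest-numbered arm in $\arg\min_{a\in A(t)}S_a(t-1)$. Then form $A(t+1)$ by removing each $a$ with $u_a(t)<\max_{b\in A(t)}l_b(t)$.
\end{definition}

An active arm with the largest $l_b(t)$ always survives, so this policy is balanced.

\begin{theorem}\label{thm:AE}
For every $\alpha>0$ and every fixed $p\ge C$, BE-AE($p$) has $\E[R_T]=O(g(T))$.
\end{theorem}

Theorem 4 of \cite{SBJ} uses $p=5/\sqrt c$, where $c=\theta_{\min}/(m(1+\theta_{\max}))$. Theorem \ref{thm:AE} covers this choice when, for example, $\alpha\le1$ and $c\ge1/25$. It cannot be covered in general.

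\begin{proposition}\label{prop:fail}
For every $\alpha>0$ and $\epsilon>0$ there is an instance on which BE-AE($5/\sqrt c$) has $\E[R_T]=\Omega(T^{1-\epsilon})$.
\end{proposition}

The gap in \cite{SBJ} is in Lemma 9, where the two tails of $\hat\mu_a$ are treated alike. A weighted reward falls below its mean by at most $1$, but can exceed it by about $m$. No other result here depends on Proposition \ref{prop:fail}.

\section{Discussion and conclusions}

Theorems \ref{thm:LB} and \ref{thm:AE} show that the optimal order of regret is $g(T)$ for every $\alpha>0$. The proofs explain this rate in two steps.
\begin{enumerate}
\item Information about an arm accrues in proportion to its rewards, so learning takes $n\asymp\ln T$ rewards on each inferior arm.
\item After that, the $k$th reward of the best arm has a price of order $(n/k)^\alpha$. For $\alpha>1$ these prices sum to $O(n)$, so a strong externality leaves the regret at the classical order $\ln T$.
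\end{enumerate}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:bal}}\label{app:bal}

If $b$ has no reward before time $t$, the first claim is trivial. Otherwise let $s<t$ be the time of its latest reward. Arm $a$ was active at time $s$, so
\[
S_b(t-1)-1=S_b(s-1)\le S_a(s-1)\le S_a(t-1).
\]
Therefore, with all counts taken at time $t-1$,
\[
\frac1{\lambda_a(t)}=\sum_{b}\Big(\frac{N_b}{N_a}\Big)^\alpha\le m\Big(\frac{S_a+1+\theta_{\max}}{S_a+\theta_{\min}}\Big)^\alpha\le C. \tag*{$\Box$}
\]

\subsection{Proof of Proposition \ref{prop:price}}

By \eqref{eq:price}, $L_T$ is the expected total price of the rewards. By Lemma \ref{lem:bal}, each price is at most $C/\min_a\mu_a$. So the total is $O(T)$ on every path.

Now take a path on which $S_b(T)\le n$ for all $b\ne a^*$, and consider the $k$th reward of some arm, earned at time $t$. If $k\le n$, its price is $O(1)$. If $k>n$, the arm is $a^*$ and $N_{a^*}(t-1)\ge k-1\ge k/2$, so the price is
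\[
\frac1{\lambda_{a^*}(t)}-1=\sum_{b\ne a^*}\Big(\frac{N_b(t-1)}{N_{a^*}(t-1)}\Big)^\alpha\le m\Big(\frac{2(1+\theta_{\max})\,n}{k}\Big)^\alpha .
\]
Summing over the arms and over $k\le T$, the total on such a path is $O(\Phi(n))$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:conc}}

We use two standard facts. Hoeffding's lemma \cite{Hoe} says that $\E e^{z(Y-\E Y)}\le e^{z^2C^2/8}$ for $Y\in[0,C]$ and real $z$. Ville's inequality \cite{Vil} says that a nonnegative supermartingale started at $1$ ever reaches the level $x$ with probability at most $1/x$.

Given the past and $I_t=a$, the variable $X_t/\lambda_a(t)$ has mean $\mu_a$, and it lies in $[0,C]$ by Lemma \ref{lem:bal}. Hence, for each $a$ and $z$,
\[
M_t=\exp\Big(z\big(W_a(t)-\mu_aT_a(t)\big)-z^2C^2T_a(t)/8\Big)
\]
is a supermartingale with $M_0=1$. Suppose the inequality defining $G$ fails for arm $a$ at a time $t$ with $T_a(t)=j$. Then $M_t\ge e^{4\ln T-2\ln T}=T^2$ for one of the two values $z=\pm(4/C)\sqrt{\ln T/j}$. There are $2mT$ choices of arm, $j$ and sign. For each choice, $M$ reaches $T^2$ with probability at most $T^{-2}$. \hfill$\Box$

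\subsection{Proof of Theorem \ref{thm:BE}}\label{app:BE}

BE is balanced, with $A(t)=A$ for $t\le\tau$ and $A(t)=\{\hat a\}$ afterwards. No arm exceeds $n$ rewards during exploration. So it suffices to show, for large $T$, that $\hat a=a^*$ on $G\cap\{\tau<T\}$. Propositions \ref{prop:price} and \ref{prop:conc} then give $\E[R_T]=O(\Phi(n))$, and \eqref{eq:Phi} gives the three bounds.

If $\tau<T$, each arm $a$ earns exactly $n$ rewards during exploration. Just before its $k$th reward, every arm has $k-1$ or $k$ rewards. That reward therefore adds $\sum_b(N_b/N_a)^\alpha=m+O(1/k)$ to $W_a$, and so
\[
W_a(\tau)=mn+O(\ln n).
\]
Also $T_a(\tau)\ge n\ge w_T\ln T$, so on $G$ we have $|\hat\mu_a(\tau)-\mu_a|\le C/\sqrt{w_T}$. Hence, uniformly on $G\cap\{\tau<T\}$,
\[
\frac{T_a(\tau)}{mn}=\frac{W_a(\tau)}{mn\,\hat\mu_a(\tau)}=\frac1{\mu_a}+o(1).
\]
For large $T$ the left side is smallest only at $a=a^*$. \hfill$\Box$

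\subsection{Proof of Theorem \ref{thm:AE}}

Let $n=\lfloor16p^2\ln T/\Delta^2\rfloor+2$, and work on $G$. Since $p\ge C$, each interval $[l_a(t),u_a(t)]$ contains $\mu_a$. So $a^*$ is never removed.

Suppose that an arm $b\ne a^*$ has $S_b(t)\ge n$ and is still active at time $t+1$. By Lemma \ref{lem:bal}, both $b$ and $a^*$ have at least $n-1$ rewards at time $t$, and hence at least $n-1$ pulls. Both intervals then have length less than $\Delta/2$, so
\[
u_b(t)<\mu_b+\Delta/2\le\mu^*-\Delta/2<l_{a^*}(t).
\]
Thus $b$ was removed at time $t$, a contradiction. No inferior arm therefore earns more than $n$ rewards on $G$. Propositions \ref{prop:price} and \ref{prop:conc} give $\E[R_T]=O(\Phi(n))=O(g(T))$. \hfill$\Box$

\subsection{Proof of Theorem \ref{thm:LB}}

Primes refer to the instance $\mu'$, while $a^*$, $\mu^*$ and $\Delta$ refer to $\mu$. We may assume $\eta<\min\{\alpha,1\}$. The oracle's shortfall is $O(\Phi(1))$, so the hypothesis gives $L_T'=O(T^{1-\eta})$. Let $d\in(0,\infty)$ be the relative entropy of Bernoulli($\mu_b$) with respect to Bernoulli($\mu_b'$). Put
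\[
n=\Big\lceil\frac{\eta\mu_b}{4d}\ln T\Big\rceil,\qquad \sigma=\min\big(\{t\le T:S_b(t)=n\}\cup\{T\}\big).
\]

{\bf Under $\mu'$, the time $\sigma$ comes early.} Keep only the terms with $t\le\sigma$ in the first sum of \eqref{eq:price}. During these steps arm $b$ earns at most $n$ rewards, and a pull of any other arm has mean at most $\mu^*$. Thus $L_T'\ge(\mu_b'-\mu^*)\E'[\sigma]-n$, and so $\E'[\sigma]=O(T^{1-\eta})$.

{\bf Under $\mu$, it comes early with probability bounded below.} Let $Z=d\P'/d\P$ be the likelihood ratio of the run through time $\sigma$, including the sets $J_t$. Only steps with $I_t=b\in J_t$ contribute to $Z$. Under $\P$, each such step adds $d$ to $-\ln Z$ and $\mu_b$ to $S_b$ in conditional expectation. Hence $-\E[\ln Z]=(d/\mu_b)\E[S_b(\sigma)]\le dn/\mu_b$. By Jensen's inequality, for large $T$,
\begin{equation}\label{eq:jensen}
\E[\ln\sigma]\le\ln\E[\sigma Z]-\E[\ln Z]\le\ln\E'[\sigma]+\frac{dn}{\mu_b}\le\Big(1-\frac\eta2\Big)\ln T.
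\end{equation}
Let $\gamma=1-\eta/4$. Markov's inequality for $\ln\sigma\ge0$ gives
\[
\P(\sigma<T^\gamma)\ge1-\frac{1-\eta/2}{\gamma}\ge\frac\eta4 .
\]

{\bf An early $\sigma$ is costly.} Suppose $\sigma<T^\gamma$. Then $b$ is pulled at least $n$ times, so $\sum_t(\mu^*-q_t)\ge\Delta n$. This is $\Omega(g(T))$ when $\alpha>1$.

For $\alpha\le1$, note that $\mu^*-q_t$ is at least $\Delta$ if $I_t\ne a^*$, and equals $\mu^*(1-\lambda_{a^*}(t))$ otherwise. In both cases it is at least $\Delta\lambda_b(t)$. Since $S_b(t-1)\ge n$ for $t>T^\gamma$,
\[
\sum_{t=1}^T(\mu^*-q_t)\ge\frac\Delta m\sum_{T^\gamma<t\le T}\Big(\frac n{t+\theta_{\max}}\Big)^\alpha=\Omega(g(T)).
\]

By \eqref{eq:price}, $L_T=\Omega(g(T))$ for every $\alpha$. Subtracting $L_T^*=O(\Phi(1))=o(g(T))$ proves the first claim. The second follows because $g(T)=O(T^{1-\eta})$ whenever $\eta<\min\{\alpha,1\}$. \hfill$\Box$

\subsection{Proof of Proposition \ref{prop:fail}}

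We may assume $\epsilon<\min\{\alpha,1\}$. Take $m\ge2^{\alpha+7}$ arms, all with $\theta_a=1$. Let $\mu_1=1$, and $\mu_a=1/2$ for $a\ge2$. Then $p=\sqrt{50m}$ and $C=2^\alpha m$. Put
\[
j=\lceil200\ln T/m\rceil,\qquad K=\lceil4Cj\rceil,\qquad r=p\sqrt{\ln T/K}.
\]
As $T\to\infty$ we have $r^2\to m/2^{\alpha+4}$, so $2\le r<m/2$ for large $T$.

Generate the rewards from independent uniform variables $U_{a,i}$ on $[0,1]$: the $i$th pull of $a$, made at time $t$, pays if and only if $U_{a,i}\le\mu_a\lambda_a(t)$. Let $B$ be the event that
\begin{itemize}
\item $U_{1,i}>1/m$ for all $i\le4K$;
\item $U_{2,i}\le1/(2C)$ for all $i\le j$;
\item for each $a\ge3$, at least $j$ of $U_{a,1},\dots,U_{a,K}$ are at most $1/(2C)$.
\end{itemize}
These conditions are independent, and the third has probability $1-o(1)$ by the law of large numbers. Using $1-1/m\ge e^{-2/m}$, we get
\[
-\ln\P(B)\le\frac{8K}m+j\ln(2C)+o(1)=\frac{200\big(2^{\alpha+5}+\ln(2^{\alpha+1}m)\big)}{m}\ln T+O(1).
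\]
Fix $m$ so large that the coefficient of $\ln T$ is below $\epsilon$. Then $\P(B)=\Omega(T^{-\epsilon})$.

Now work on $B$. While all arms are active, the pulled arm has $1/C\le\lambda_{I_t}(t)\le1/m$. The first $4K$ pulls go to arm 1 and fail, and no arm is removed during them. Consider a time $t>4K$ with $A(t)=A$ and $S_2(t-1)<j$. Every pull through time $t$ went to an arm with fewer than $j$ rewards. Hence $S_1(t)\le j$, and $T_a(t)\le K$ for all $a\ge2$. It follows that
\[
u_1(t)\le\frac{Cj}{4K}+\frac r2\le r\le u_a(t)\qquad(a\ge2).
\]
So if any arm is removed at time $t$, arm 1 is removed too. Moreover, if arm 2 earns its $j$th reward at time $t$, then $T_2(t)=j$ and $\hat\mu_2(t)\ge m$. In that case
\[
l_2(t)\ge m-p\sqrt{\ln T/j}\ge m/2>u_1(t),
\]
so a removal does occur. The first removal, if there is one, therefore happens at a time $t$ of the kind considered, and it includes arm 1.

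Thus on $B$, arm 1 is pulled only while all arms are active, and $q_t\le1/2$ for every $t$. By \eqref{eq:price}, $L_T\ge\P(B)\,T/2=\Omega(T^{1-\epsilon})$. Finally, $L_T^*=O(\Phi(1))=o(T^{1-\epsilon})$. \hfill$\Box$

\end{document}
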